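# The Asymptotic Capacity of Acetylcholine Receptor Populations and Other Partially Observed Signal Transduction Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cell reads its receptors through an aggregate, such as their total current. We determine the leading-order Shannon capacity of $N$ identical, independent, finite-state receptors that share an input and are observed only through such a sum. We work in continuous time, with rates affine in a bounded input, a noiseless readout, and a mild recurrence condition. The capacity is $(\Gamma+o(1))N^{1/(2d+1)}$, where $d$ is the number of times the mean observable flux must be differentiated before the input appears. If the input never appears, the capacity is bounded. The constant $\Gamma>0$ is the value of a deterministic control problem. For $d\ge1$, this problem involves the capacity of a Gaussian channel with $d$ integrators, which we bound explicitly. In standard kinetic models, the capacities of channelrhodopsin-2 and calmodulin populations grow linearly, whereas that of acetylcholine receptors grows as $N^{1/3}$. When the state graph is strongly connected and its rates are positive at every input level, feedback does not change the exponent.

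## I. Introduction

A cell senses light or a chemical signal through thousands of receptor proteins. Each protein moves at random among a few conformations, and the signal changes the rates of some of these moves. The cell has no access to the conformations themselves. It receives an aggregate, such as the total ionic current, in which several states of a receptor look alike.

Eckford and Thomas [1] formulated such receptors as finite-state channels. Taking the full state as the output, they computed the information rate for independent, identically distributed (IID) inputs, and found the capacity when only one transition is sensitive to the input. They left the partially observed channel open. They also reported preliminary evidence that the resulting loss, the *information gap*, depends on where the sensitive transitions lie relative to the observable ones.

For two-state receptors, which have no hidden states, the capacity of $N$ receptors in the continuous-time limit is $N$ times that of one [2], [3]. For one receptor with hidden states and IID inputs, Eckford, Loparo and Thomas [4] found numerically a small gap for channelrhodopsin-2 (ChR2) and a large gap for the acetylcholine (ACh) receptor. The closest work to ours is that of Hessler, Eckford and Thomas [5]. In a linear noise approximation for three-state receptors with weak white Gaussian inputs, they found that hidden sensitive transitions carry little information at high frequencies. Gaussian approximations are also used for general reaction networks [6], although they can differ from the exact information rate even at large copy numbers [7]. These studies of partial observation use prescribed families of input processes. Capacity has also been studied for static inputs, where it grows logarithmically in $N$; see, e.g., [8].

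The present paper finds the asymptotic capacity of the partially observed population, for the exact jump process and over all input waveforms. We attach to each receptor an integer $d$, its *depth*, and prove that
$$C_N\sim\Gamma\,N^{1/(2d+1)}$$
whenever $d$ is finite, with a variational formula for $\Gamma$ (Theorem 1). The assumptions are independence of the receptors, affine rates, an exactly observed sum, and the recurrence condition (R) below. For generic rates on a strongly connected graph, $d$ is the distance from the sensitive transitions to the observable ones (Proposition 1). The architecture of the receptor therefore fixes the *exponent* of the capacity. For ACh, the current carries a fraction of order $N^{-2/3}$ of the fully observed capacity. Under a positivity assumption, the exponent persists even if the transmitter sees every hidden state (Theorem 2).

Several ideas come from elsewhere. The depth is the relative degree of control theory [9]. The exponent $1/(2d+1)$ is familiar from nonparametric estimation, where it arises by balancing metric entropy [10] against divergence [11]. Our local Gaussian limit follows Le Cam's method [12], and the case $d=0$ uses the rapid on-off signaling of the Poisson channel [13]. Our contribution is to obtain matching constants for a channel with hidden states and nonlinear memory, uniformly in the time horizon.

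Section II sets up the model and defines the depth. Section III contains the capacity theorems and examples, and Section IV discusses their scope. Supporting results are proved in the appendix.

## II. Model

### A. Physical model

A receptor has states $1,\dots,k$. The input is a measurable function $x(t)\in[0,1]$, where $0$ and $1$ stand for the lowest and highest available intensities. A *readout* $f$ assigns a real number or vector to each state. For an ion channel, $f$ is $1$ on open states and $0$ on closed states.

All $N$ receptors receive the same input and, given this input, evolve independently. Logarithms are natural. The letter $c$ denotes positive constants that depend only on the receptor and its readout, and may change from line to line.

### B. Master equation kinetics

The row vector $p^x(t)$ of state probabilities satisfies
$$\dot p=p\,Q(x(t)),\qquad Q(x)=[q_{ij}(x)]=A+xB,\tag{1}$$
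where $Q(0)$ and $Q(1)$ are rate matrices. Let $q$ be an upper bound on all exit rates. A pair $i\ne j$ is an *edge* if $q_{ij}(x)>0$ for some $x$. An edge is *sensitive* if $B_{ij}\neq0$, and *visible* if $f(i)\ne f(j)$. We assume throughout:

**(R)** Some state can be reached from every state along edges whose rates are positive at both $x=0$ and $x=1$.

Let $P^x(s,t)$ be the transition matrix from time $s$ to time $t$. By (R), one column of $P^x(s,s+1)$ is bounded below by some $\gamma\in(0,1)$, uniformly in $x$ and $s$. Hence every row vector $z$ with zero sum satisfies
$$\|zP^x(s,t)\|_1\le(1-\gamma)^{\lfloor t-s\rfloor}\|z\|_1.\tag{2}$$
In particular, $A$ has a unique stationary law $p^\circ$. The receptors start independently with this law. We set $x(t)=0$ and $p^x(t)=p^\circ$ for $t<0$.

Write $\mathbf Y=(Y_1,\dots,Y_N)$ for the receptor states. The cell observes
$$Z(t)=\sum_{n=1}^N f(Y_n(t)).\tag{3}$$
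A visible edge $i\to j$ has *type* $v=f(j)-f(i)$. Let $\mathcal V$ be the set of types, and let $K_v$ count the jumps of $Z$ of type $v$.

Let $a_v+xb_v$ be the column vector whose $i$th entry is the total rate of type-$v$ edges leaving $i$. Then $K_v$ has intensity
$$\Lambda_v(t)=\sum_{n=1}^N\big(a_v+x(t)b_v\big)_{Y_n(t-)}.\tag{4}$$
Define the mean flux $\lambda_v^x(t)=p^x(t)(a_v+x(t)b_v)$. For a deterministic input, independence gives
$$E\Lambda_v(t)=N\lambda_v^x(t),\qquad \operatorname{Var}\Lambda_v(t)\le qN\lambda^x_v(t).\tag{5}$$

### C. The depth of a receptor

Let $\mathcal R$ be the closure of the set of all vectors $p^x(t)$. Put
$$g_{v,0}(p)=pb_v,\qquad g_{v,l}(p)=pBA^{l-1}a_v\quad(l\ge1).\tag{6}$$
The **depth** $d$ is the least $l$ such that $g_{v,l}(p)\ne0$ for some $v\in\mathcal V$ and $p\in\mathcal R$. If there is no such $l$, then $d=\infty$.

The span of $\mathcal R$ is the smallest subspace that contains $p^\circ$ and is invariant under $A$ and $B$. Thus $d$ can be found by linear algebra. For finite $d$, write
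$$g_v=g_{v,d},\qquad\theta=\frac1{2d+1}.$$
If $1\le d<\infty$, repeated differentiation using (1) gives
$$(\lambda_v^x)^{(l)}=p^xA^la_v\quad(0\le l<d),\qquad(\lambda^x_v)^{(d)}=p^xA^da_v+x\,g_v(p^x)\quad\text{a.e.}\tag{7}$$

The depth can usually be read from the graph. Set $d_0=0$ if some sensitive edge is visible. Otherwise, let $d_0$ be the least number of edges in a directed path that starts at an endpoint of a sensitive edge and ends with a visible edge.

**Proposition 1.** *Always $d\ge d_0$. Fix a strongly connected graph, a readout and a set of sensitive edges. Then $d=d_0$ for Lebesgue-almost every choice of positive rates. Here each insensitive edge has one free rate, and each sensitive edge has two, $q_{ij}(0)$ and $q_{ij}(1)$.*

The following models are taken from [1], with the input rescaled to $[0,1]$ and rates in $\mathrm s^{-1}$. All three satisfy (R).

*Example 1 (Channelrhodopsin-2).* The graph is the cycle $\mathsf C_1\to\mathsf O_2\to\mathsf C_3\to\mathsf C_1$, where $\mathsf O$ means open and $\mathsf C$ means closed. The rates are $q_{12}(x)=5000x$, $q_{23}=50$ and $q_{31}=17$. For openings, $pb_{+1}=5000p_1$, so $d=0$. △

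*Example 2 (Acetylcholine).* The states are $\mathsf O_1,\mathsf O_2,\mathsf C_3,\mathsf C_4,\mathsf C_5$. The sensitive rates are $q_{12}(x)=q_{43}(x)=50+4950x$ and $q_{54}(x)=10+990x$. The other rates are
$$q_{14}=3000,\quad q_{21}=0.66,\quad q_{23}=500,\quad q_{32}=15000,$$
$$q_{34}=4000,\quad q_{41}=15,\quad q_{45}=2000.$$
No sensitive edge is visible, and
$$pBa_{+1}=p_4B_{43}(q_{32}-q_{41})+p_5B_{54}q_{41},\qquad pBa_{-1}=p_1B_{12}(q_{23}-q_{14}).$$
The first expression is positive at $p^\circ$, so $d=1$. △

*Example 3 (Calmodulin).* Each end of the protein binds zero, one or two calcium ions. Binding is sensitive and unbinding is not. The readout is the indicator vector of four classes, according to which ends are full. The second binding at either end is visible, so $d=0$. △

Every finite depth occurs. Consider the cycle $0\to1\to\dots\to l\to\mathsf O\to0$, in which only $0\to1$ is sensitive and only $\mathsf O$ is open. By (6), it has depth $l$.

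## III. Receptor populations as a communications system

We first define the capacity and record two estimates. Next we introduce a Gaussian channel that describes the population over short times. We then prove the capacity formula (Theorem 1), interpret it, treat feedback (Theorem 2), and return to the examples.

### A. Communication model of a population

*Input:* A codeword is a waveform $x:[0,T]\to[0,1]$.

*Output:* The receiver sees $K=(K_v)_{v\in\mathcal V}$ on $[0,T]$. This is equivalent to seeing $Z-Z(0)$. Revealing $Z(0)$ adds at most $N\log k$ nats, whatever $T$ is, and so does not affect the capacity.

Let $C_N$ be the supremum of the rates, in nats per unit time, that are achievable with vanishing error probability as $T\to\infty$. Let $C_N(T)$ be the supremum of $I(X;K)$ over finitely supported input laws on $[0,T]$.

**Lemma 1.** *For every $N$, $C_N=\lim_{T\to\infty}C_N(T)/T$.*

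Upper bounds will use the inequality $I(\Theta;K)\le E\,D(P_{K|\Theta}\|R)$, valid for every reference law $R$. Let $\Pi_m$ be the law of independent Poisson processes with deterministic intensities $m_v(t)$, bounded above and away from zero. Put
$$\ell(a,b)=a\log(a/b)-a+b,\qquad\text{so that}\quad 0\le\ell(a,b)\le(a-b)^2/b.$$
Counting processes with no simultaneous jumps and with bounded intensities $\Lambda_v$, in any filtration, satisfy
$$D(P_K\|\Pi_m)\le\sum_vE\int\ell(\Lambda_v,m_v)\,dt.\tag{8}$$
Equality holds for the filtration generated by $K$, by the point process likelihood formula [14, Ch. VI]. The general case follows from Jensen's inequality.

Now $E\ell(\Lambda,b)=E\ell(\Lambda,E\Lambda)+\ell(E\Lambda,b)$. For a deterministic input and the increments of $K$ on $[s,t]$, (5) and (8) therefore give
$$E\,D(P_{K|x,\mathbf Y(s)}\|\Pi_{Nm})\le\sum_v\int_s^t\big[q+N\ell(\lambda_v^x,m_v)\big].\tag{9}$$
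By convexity, the bound also holds without conditioning on $\mathbf Y(s)$. In particular, $C_N$ is finite.

We will divide time into blocks $(t_j,t_{j+1}]$, where $t_j=j\tau$ and $\tau\le1$. Write $\bar x_j$ for the mean of $x$ on block $j$.

**Lemma 2.** *Let $u$ be a deterministic input and $X$ a random input. Suppose that, for every $j$, the conditional mean of $\bar X_j$ given the earlier blocks of $X$ is within $\tau$ of $\bar u_j$. Then $E\|p^X(t)-p^u(t)\|_1\le c\sqrt\tau$ for all $t$.*

### B. The Gaussian channel with $d$ integrators

Let $1\le d<\infty$, and let $\xi^{(-d)}$ denote the $d$-fold integral of $\xi$ starting from $0$. Consider the channel
$$dG(s)=\sqrt F\,\xi^{(-d)}(s)\,ds+dW(s),\qquad 0\le\xi(s)\le1,\quad0\le s\le L,\tag{10}$$
where $W$ is a standard Brownian motion.

For $F=1$, let $\chi(L,u)$ be the supremum of $I(\xi;G)$ over finitely supported input laws with $E\int_0^L\xi=Lu$. Rescaling time shows that the supremum for general $F$ is $\chi(LF^\theta,u)$. Define
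$$\kappa_d(u)=\sup_{L>0}\frac{\chi(L,u)}L.$$
This function depends on the receptor only through $d$.

**Lemma 3.** *The function $\kappa_d$ is concave and continuous on $[0,1]$. As $L\to\infty$, $\chi(LF^\theta,u)/L\to F^\theta\kappa_d(u)$, uniformly in $u$ and in bounded $F$. Moreover,*
$$\frac{2d+1}{2\pi}\left(\frac{2\min(u,1-u)^2}{\pi^2}\right)^{\theta}\le\kappa_d(u)\le\frac d\pi\left(\frac{\pi(2d+1)}{2d}\,u(1-u)\right)^{\theta}.\tag{11}$$

For example, $0.176<\kappa_1(1/2)<0.337$. For $0<u<1$, the ratio of the two bounds tends to $1$ as $d\to\infty$.

The next lemma transfers mutual information from counting processes to Gaussian channels, uniformly over input laws.

**Lemma 4.** *Given $L,\eta,M,\epsilon>0$, there is $\delta>0$ with the following property. Let $v$ range over a subset of $\mathcal V$, let $\omega\ge1/\delta$, and let $\Theta$ take finitely many values. Assume that:*

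1. *$\mu_v\in[\eta,M]$ are constants, and $\beta_v$ are deterministic functions on $[0,L]$ with $|\beta_v-\mu_v|\le\delta$;*
2. *$\sigma_v$ are functions on $[0,L]$ determined by $\Theta$, bounded by $M$ and $M$-Lipschitz;*
3. *$K_v$ are counting processes without simultaneous jumps, whose intensities $\Lambda_v$, in a filtration containing $\Theta$ at time $0$, are bounded and satisfy*
$$E\int_0^L\big(\Lambda_v-\omega\beta_v-\sqrt\omega\,\sigma_v\big)^2ds\le\delta\omega.\tag{12}$$

*Then $|I(\Theta;K)-I(\Theta;G)|\le\epsilon$, where $dG_v=\mu_v^{-1/2}\sigma_v\,ds+dW_v$ with independent Brownian noises $W_v$.*

### C. Shannon capacity as $N\to\infty$

Let $\phi(y)=y\log y$, with $\phi(0)=0$. For $d=0$, define
$$\Phi(p,u)=\sum_v\Big[u\,\phi(pa_v+pb_v)+(1-u)\,\phi(pa_v)-\phi(pa_v+u\,pb_v)\Big].\tag{13}$$
For $1\le d<\infty$, define
$$\Phi(p,u)=F(p)^\theta\kappa_d(u),\qquad F(p)=\sum_v\frac{g_v(p)^2}{pa_v}.\tag{14}$$
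Here $0/0=0$, $y/0=\infty$ for $y>0$, and $\infty\cdot0=0$. In both cases, set
$$\Gamma(T)=\sup_{u:[0,T]\to[0,1]}\int_0^T\Phi\big(p^u(t),u(t)\big)\,dt.\tag{15}$$
This is a deterministic control problem for the master equation of one receptor.

**Theorem 1.** *Consider the population of Section II, under assumption (R). If $d<\infty$, then $\Gamma=\lim_{T\to\infty}\Gamma(T)/T$ exists, $0<\Gamma<\infty$, and*
$$\lim_{N\to\infty}\frac{C_N}{N^{1/(2d+1)}}=\Gamma.\tag{16}$$
*If $d=\infty$, then $C_N\le q|\mathcal V|$ for every $N$.*

The Gaussian limit is not uniform where a flux is close to zero, as happens for a light-gated receptor in the dark. One more lemma shows that these times contribute little.

**Lemma 5.** *Let $1\le d<\infty$, $0<\eta<1$ and $N\ge1/\eta$, and put $\mathcal E=(N\eta)^\theta+\log^3N$. There is a family of at most $e^{c\mathcal E}$ functions on $[0,1]$, each bounded above and away from zero, with the following property. For every $x$, $v$ and $t_0$, the function $\lambda(t)=\lambda_v^x(t_0+t)$ has an approximant $\tilde\lambda$ in the family such that*
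$$N\int_{\{t\in[0,1]:\ \lambda(t)\le2\eta\}}\ell(\lambda,\tilde\lambda)\,dt\le c\,\mathcal E.$$

*Proof of Theorem 1.* Suppose first that $d=\infty$. Then $p^x(t)e^{(s-t)A}a_v$ has zero derivative in $t$, so $\lambda_v^x(s)=p^\circ a_v$ for every input. Types with $p^\circ a_v=0$ never occur. Applying (9) to the other types, with $m_v=p^\circ a_v$, gives the bound.

Now let $d<\infty$. We will prove that for every $\epsilon>0$ and all sufficiently large $N$,
$$\big|N^{-\theta}C_N(T)-\Gamma(T)\big|\le\epsilon T\qquad\text{for all }T\ge1.\tag{17}$$
By Lemma 1, the upper and lower limits of $\Gamma(T)/T$ are then both within $\epsilon$ of $N^{-\theta}C_N$. This gives the existence and finiteness of $\Gamma$, and (16).

For positivity, choose $x$, $t_0$ and $v$ with $g_v(p^x(t_0))\ne0$. By (11), or by strict convexity of $\phi$, the function $\Phi(\cdot,1/2)$ is bounded away from zero near $p^x(t_0)$. Apply $x$ until $t_0$, then the input $1/2$ briefly, then the input $0$ for a long time, and repeat. By (2), every period starts as close to $p^\circ$ as we wish. Each period therefore earns at least a fixed positive reward, and $\Gamma>0$.

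It remains to prove (17).

**Step 1: depth zero.** Fix $N$ and a control $u$. Independently for each block, let $X$ equal $1$ throughout block $j$ with probability $\bar u_j$, and $0$ otherwise.

Given the earlier inputs, the receptors at time $t_j$ are independent with law $p=p^X(t_j)$. Under input level $\xi$, the probability that the block contains a visible jump, the first one being of type $v$, is
$$w_v(\xi)=N\tau\,p(a_v+\xi b_v)+O_N(\tau^2).$$
This outcome contributes $E\phi(w_v(\xi))-\phi(Ew_v(\xi))$ to the mutual information. That expression is continuous and homogeneous of degree one in $w_v$. The outcome with no visible jump contributes a nonnegative amount. The chain rule gives
$$I(X;K)\ge N\tau\sum_j\big[E\,\Phi(p^X(t_j),\bar u_j)-o(1)\big]\qquad(\tau\to0).$$
Since $\Phi$ is uniformly continuous and concave in $u$, Lemma 2 yields $C_N(T)\ge N\Gamma(T)$.

For the converse, fix $\epsilon>0$ and a small $\tau$ that does not depend on $N$. Reveal to the receiver the step function $u$ with values $\bar u_j=\tau\lfloor\bar x_j/\tau\rfloor$. This costs at most $\lceil T/\tau\rceil\log(1+1/\tau)$ nats.

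On block $j$, put $p=p^u(t_j)$ and $m_v=p(a_v+\bar u_jb_v)+\epsilon$. By Lemma 2, and the convexity and uniform continuity of $\ell(\cdot,m_v)$,
$$\frac1\tau\int_{t_j}^{t_{j+1}}\ell(\lambda_v^x,m_v)\le\bar u_j\,\ell(pa_v+pb_v,m_v)+(1-\bar u_j)\,\ell(pa_v,m_v)+o(1),$$
uniformly as $\tau\to0$. The main terms, summed over $v$, equal
$$\Phi(p,\bar u_j)+\sum_v\ell(m_v-\epsilon,m_v)\le\Phi(p,\bar u_j)+|\mathcal V|\epsilon.$$
For small $\tau$, (9) now gives
$$C_N(T)\le N\big(\Gamma(T)+c\epsilon T\big)+cT+\lceil T/\tau\rceil\log(1+1/\tau).$$
Dividing by $N$ proves (17) for $d=0$.

**Step 2: truncation and rescaling for $d\ge1$.** For $0<\eta<1$, define $F_\eta$, $\Phi_\eta$ and $\Gamma_\eta(T)$ by replacing the denominator $pa_v$ in (14) with $\max(pa_v,\eta)$. The function $\Phi_\eta$ is bounded, uniformly continuous, and concave in $u$.

We will show that for all $\eta$ and $\epsilon$, all large $N$, and all $T\ge1$,
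$$\Gamma_\eta(T)-\epsilon T\le N^{-\theta}C_N(T)\le\Gamma_\eta(T)+(\epsilon+c\eta^\theta)T.\tag{18}$$
To see that this suffices, use the left inequality with $\eta'$ and the right one with $\eta$. Let $\epsilon\to0$ and then $\eta'\to0$. Monotone convergence gives
$$\Gamma_\eta(T)\le\Gamma(T)\le\Gamma_\eta(T)+c\eta^\theta T,$$
and (17) follows.

Set
$$h=N^{-\theta},\qquad\omega=Nh=h^{-2d},\qquad\tau=Lh,$$
where $L\ge2$ is an integer. We choose $L$ large after fixing $\eta$ and $\epsilon$, and then choose $N$ large.

Let $x$ and $x^*$ be inputs with $\|p^x(t_j)-p^{x^*}(t_j)\|_1\le k\tau$. Write $p^*=p^{x^*}(t_j)$, $\xi(s)=x(t_j+hs)$ and $\xi^*(s)=x^*(t_j+hs)$. On block $j$, both state laws stay within $c\tau$ of $p^*$. Taylor's formula and (7) give, for $0\le s\le L$,
$$h^{-d}\big(\lambda_v^x-\lambda_v^{x^*}\big)(t_j+hs)=\sigma_v(s)+O(L^d\tau),\qquad\sigma_v=P_v+g_v(p^*)(\xi-\xi^*)^{(-d)}.\tag{19}$$
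Here $P_v$ is the Taylor polynomial of degree less than $d$ of the left side at $s=0$.

In the time variable $s$, the intensity of $K_v$ is $h\Lambda_v$. By (5), it has mean $\omega\lambda_v^x$ and variance at most $q^2h\omega$. Hence (12) holds with $\beta_v(s)=\lambda_v^{x^*}(t_j+hs)$ and with $\delta\to0$ as $N\to\infty$, uniformly in $x$, $x^*$ and $j$.

**Step 3: achievability.** Fix a control $u$, and construct the input one block at a time. The earlier inputs determine $p=p^X(t_j)$. Draw the next waveform $\xi_j$ from a finitely supported law with $E\int_0^L\xi_j=L\bar u_j$. Choose this law so that its information on channel (10), with $F=F_\eta(p)$, is at least $\chi(LF_\eta(p)^\theta,\bar u_j)-1$.

Let $K^j$ denote the increments of $K$ on block $j$. Then
$$I(X;K)\ge\sum_{j<\lfloor T/\tau\rfloor}I(\xi_j;K^j\mid\xi_0,\dots,\xi_{j-1}).$$

Condition on the earlier inputs, and let $x^*$ continue them by zero. Then (19) holds with $P_v=0$ and $\xi^*=0$. Add to $K_v^j$ an independent Poisson process of rate $N(\eta-pa_v)_+$, which cannot increase the information. Add $(\eta-pa_v)_+$ to $\beta_v$ as well.

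Lemma 4 now applies with $\mu_v=\max(pa_v,\eta)$. All the Gaussian signals are multiples of $\xi_j^{(-d)}$, so a linear combination of the outputs is a sufficient statistic. This combination is channel (10) with $F=F_\eta(p)$. By Lemma 3, for large $L$ and then large $N$,
$$hI(X;K)\ge\sum_j\tau\,E\,\Phi_\eta\big(p^X(t_j),\bar u_j\big)-\epsilon T/2.$$

Lemma 2 lets us replace $p^X(t_j)$ by $p^u(t_j)$. Concavity in $u$ and uniform continuity then bound the sum below by $\int_0^T\Phi_\eta(p^u,u)\,dt-\epsilon T/2$. All errors are uniform in $u$ and in $T\ge1$. This proves the left side of (18).

**Step 4: side information for the converse.** Extend the horizon to $n\tau$, where $n=\lceil T/\tau\rceil$. Reveal to the receiver a function $S$ of the input, consisting of:

- (S1) the integers $\lfloor L\bar x_j\rfloor$;
- (S2) the integers $\lfloor p_i^x(t_j)/\tau\rfloor$;
- (S3) the integers $\lfloor\lambda_v^x(t_j)/\tau^d\rfloor$;
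- (S4) approximants $\tilde\lambda_v$ from Lemma 5, on each unit interval meeting $[0,n\tau]$.

The first differences in $j$ of (S2) are bounded by $c$. By (7), so are the $d$th differences of (S3). Both sequences are known for $j\le0$, so each has at most $e^{cn}$ possible values. Therefore
$$H(S)\le cn\log L+cT\mathcal E.\tag{20}$$

Suppose that $x$ and $x^*$ have the same entries (S3) up to index $j$. Their flux difference is at most $\tau^d$ at $t_{j-d+1},\dots,t_j$, and its $d$th derivative is bounded. Its Taylor polynomial at $t_j$, of degree less than $d$, is thus $O(\tau^d)$ at these $d$ nodes. By Lagrange interpolation, the same holds on block $j$. Hence
$$|\lambda_v^x-\lambda_v^{x^*}|\le c\tau^d\ \text{ on block }j,\qquad|P_v|\le cL^d\ \text{ on }[0,L].\tag{21}$$

Let $X$ have any finitely supported law, and put $\Theta_j=(X,\mathbf Y(t_j))$. Given $\Theta_j$, the block $K^j$ is independent of the earlier outputs. The chain rule gives
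$$I(X;K)\le H(S)+\sum_{j<n}I(\Theta_j;K^j\mid S).\tag{22}$$

**Step 5: the information in one block.** Condition on a value of $S$, and fix an input $x^*$ having that value. In block $j$, call a type $v$ *bright* if $p^*a_v\ge\eta$, and *dim* otherwise. With the conditioning on $S$ understood,
$$I(\Theta_j;K^j)=I(\Theta_j;K^{\rm bright})+I(\Theta_j;K^{\rm dim}\mid K^{\rm bright}).$$

For the second term, apply (9) with $m_v=\lambda_v^X$ for bright types and $m_v=\tilde\lambda_v$ for dim types. The dim part of this product reference law is determined by $S$. By the chain rule for divergence, the second term is at most
$$q|\mathcal V|\tau+N\sum_{v\text{ dim}}E\int_{t_j}^{t_{j+1}}\ell(\lambda_v^X,\tilde\lambda_v).$$
For dim $v$, we have $\lambda_v^X\le\eta+c\tau\le2\eta$ on the block. After summing over $j$ and averaging over $S$, Lemma 5 bounds these terms by $cT\mathcal E$.

For the first term, (S2) makes (19) available. By (21), the functions $\sigma_v$ are bounded and Lipschitz, with constants independent of $N$. Lemma 4, with $\mu_v=p^*a_v$, bounds the term by $I(X;G)+1$ for large $N$.

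Split $G$ into its projection onto the vector polynomials of degree less than $d$ and its projection onto their orthogonal complement. These are independent given $X$, so $I(X;G)$ is at most the sum of their informations.

The first projection has dimension at most $d|\mathcal V|$ and signal energy at most $cL^{2d+1}/\eta$. It therefore carries at most $c\log(L/\eta)$ nats.

The second projection does not contain the polynomials $P_v$. Up to a known shift, it is a projection of the output of the channel with signals $\mu_v^{-1/2}g_v(p^*)\xi^{(-d)}$. That channel is equivalent to (10) with some $F\le F_\eta(p^*)$. By the definition of $\kappa_d$,
$$I(\Theta_j;K^{\rm bright})\le L\,\Phi_\eta\big(p^{x^*}(t_j),E[\bar X_j\mid S]\big)+c\log(L/\eta).\tag{23}$$

By (S1), $E[\bar X_j\mid S]$ is within $1/L$ of $\bar x_j^*$. Let $u^*$ be the step function with values $\bar x^*_j$. By Lemma 2, $p^{x^*}$ stays within $c\sqrt\tau$ of $p^{u^*}$. For large $L$ and $N$, uniform continuity therefore gives, for every value of $S$,
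$$\sum_{j<n}\tau\,\Phi_\eta\big(p^{x^*}(t_j),E[\bar X_j\mid S]\big)\le\Gamma_\eta(T)+\epsilon T/2.$$

Combine this with (20), (22) and (23), and use $hn\le2T/L$:
$$hI(X;K)\le\Gamma_\eta(T)+\frac{\epsilon T}2+cT\left(\frac{\log(L/\eta)}L+\eta^\theta+h\log^3N\right).$$
Taking $L$ and then $N$ large proves the right side of (18). ∎

### D. Physical interpretation

Over a short time $h$, a change of input alters the visible flux by about $Nh^d$. It thus alters the number of visible jumps by about $Nh^{d+1}$. The shot noise in that number is about $\sqrt{Nh}$. The two balance at $h=N^{-1/(2d+1)}$, which is the duration of one usable symbol. Fluctuations in the hidden occupancies perturb the flux by only about $\sqrt N$, which is negligible compared with $Nh^d$.

The construction in Step 3 has two time scales. A slow, deterministic component $u(t)$ steers the population through the master equation, and a fast random component carries the message. In (14), the factor $F(p)^\theta$ sets the local symbol rate, and $\kappa_d(u)$ accounts for the amplitude constraint.

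Openings and closings contribute separate terms to $F$. This agrees with the finding in [7] that a Gaussian description must keep track of reactions, and not only of states.

### E. Capacity with feedback

Let $C_N^{\rm fb}$ be the capacity when the input may depend predictably on the message and on the past states of all $N$ receptors. The receiver still sees only $K$.

**Theorem 2.** *Suppose that $d<\infty$, that the graph is strongly connected, and that every edge has positive rate at both $x=0$ and $x=1$. Then $C_N\le C_N^{\rm fb}\le cN^{1/(2d+1)}$.*

*Proof.* Let $M$ be the message. By Fano's inequality, it suffices to show that $I(M;K)\le cTN^\theta$ for $T\ge1$. For $d=0$, this follows from (8) with $m_v=N$. Let $d\ge1$. The hypotheses imply that $pa_v$ is bounded away from zero on $\mathcal R$.

Solve (1) along the realized input $X$. Let $e(t)$ be the vector of occupation numbers minus $Np^X(t)$. It has zero sum and satisfies $de=eQ(X)\,dt+d\mathcal M$, where the martingale $\mathcal M$ has mean square increment at most $cN$ per unit time. Pathwise variation of constants and integration by parts give, for $s\le t\le s+1$,
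$$\|e(t)-e(s)P^X(s,t)\|_1\le c\sup_{s\le r\le s+1}\|\mathcal M(r)-\mathcal M(s)\|_1.$$
Doob's inequality and (2) yield $\sup_tE\|e(t)\|_1^2\le cN$. Hence $E(\Lambda_v-N\lambda_v^X)^2\le cN$.

Take $\tau=h=N^{-\theta}$, and let $S$ consist of (S3) alone. It has at most $e^{cT/h}$ values. For each possible list of entries up to index $j$, choose a representative input $x^*$, and set $m^S_v=\lambda_v^{x^*}$ on block $j$. The process $m^S$ is predictable and bounded away from zero. By (21), it is within $ch^d$ of $\lambda^X$.

Use as reference law the uniform mixture of the laws $\Pi_{Nm^s}$ over all values $s$ of $S$. Keeping only the term $s=S$ of the mixture gives
$$I(M;K)\le\frac{cT}h+E\,D(P_{K|M}\|\Pi_1)-E\log\frac{d\Pi_{Nm^S}}{d\Pi_1}(K).$$
By predictability, the last expectation equals $\sum_vE\int[\Lambda_v\log(Nm_v^S)-Nm_v^S+1]$. Applying (8) to the middle term, we obtain
$$I(M;K)\le\frac{cT}h+\sum_vE\int_0^T\ell(\Lambda_v,Nm_v^S)\le cT\big(h^{-1}+1+Nh^{2d}\big)\le cTN^\theta.\qquad∎$$

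### F. Examples

*Example 4 (ChR2).* Here $\Phi(p,u)=B_{12}\,p_1u\log(1/u)$. Given a control on $[0,T]$, let $\bar p$ be the time average of $p^u$, and let $\bar u=\int p_1u\big/\!\int p_1$. Integrating (1) gives $\bar pQ(\bar u)=O(1/T)$. Therefore
$$\bar p_1=\frac1{1+\alpha\bar u}+O(1/T),\qquad\alpha=B_{12}\big(q_{23}^{-1}+q_{31}^{-1}\big).$$
By Jensen's inequality, the average reward is at most $B_{12}\,\bar p_1\bar u\log(1/\bar u)$. Constant controls attain this bound in the limit, so
$$\lim_{N\to\infty}\frac{C_N}N=\max_{0\le u\le1}\frac{B_{12}\,u\log(1/u)}{1+\alpha u}\approx46.6\text{ nats/s}.$$
This is the maximum of the fully observed IID rate in [1, Thm. 2], which is identified there as the capacity of one receptor. It is about 67 bits/s; the numerical estimate in [1] is 66 bits/s.

The linear law depends on the light acting directly on the opening transition. If one nonconducting state is inserted between absorption and opening, the depth becomes $1$, and the capacity grows as $N^{1/3}$. △

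*Example 5 (ACh).* Theorem 1 gives $C_N\sim\Gamma N^{1/3}$, with
$$F(p)=\frac{\big[p_4B_{43}(q_{32}-q_{41})+p_5B_{54}q_{41}\big]^2}{p_3q_{32}+p_4q_{41}}+\frac{\big[p_1B_{12}(q_{23}-q_{14})\big]^2}{p_1q_{14}+p_2q_{23}}.$$
At the constant control $u=1/2$, the stationary law is approximately $(0.0002,\,0.772,\,0.0257,\,0.0408,\,0.161)$, and $F\approx2.37\times10^{10}\,\mathrm s^{-3}$. With (11), this gives $\Gamma>500$ nats/s.

If all five occupation numbers were observed, the depth would be $0$ and the capacity would be linear in $N$. The ratio of the two capacities is therefore of order $N^{-2/3}$. By Theorem 2, the cube-root order also holds with feedback. △

For calmodulin, the capacity is linear in $N$. Each jump type consists entirely of binding edges or entirely of unbinding edges. Thus (13) reduces to the product of flux and divergence in [1, Thm. 2], with the flux restricted to the sensitive edges that are visible.

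## IV. Discussion

For large populations, Theorem 1 makes precise the dependence on architecture suggested in [1]. At depth zero, each receptor contributes on average a fixed amount of capacity. At depths one, two and three, doubling the capacity asymptotically requires 8, 32 and 128 times as many receptors. Two kinetic schemes that differ by a single hidden intermediate can therefore have capacities of different orders.

The formula for $\Gamma$ is exact, but it is not in closed form in general. We have bounded $\kappa_d$ without evaluating it, and among the three examples we have solved the control problem only for ChR2. The theorem gives no rate of convergence in $N$, so it does not determine the capacity of a population of a given size.

The model also idealizes both ends of the channel. The transmitter can switch the input arbitrarily fast, and the receiver resolves every jump of the summed readout. For $d\ge1$, the relevant signaling time scale is $N^{-1/(2d+1)}$, so diffusion of the ligand will eventually impose a further limit. Such constraints, or added readout noise, can only lower the capacity, and Theorem 1 remains an upper bound in their presence. Interactions between receptors are not covered.

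## Appendix

### A. Proof of Proposition 1

If $d_0=0$, the inequality is trivial. In the generic statement, $p^\circ$ is positive and depends only on $A$. For a suitable $v$, $p^\circ b_v$ is then a nonzero linear form in the sensitive entries of $B$, so $d=0$ almost everywhere.

Let $d_0\ge1$, so that every $b_v$ is zero. For any column vector $w$,
$$pBw=\sum_{i\to j\text{ sensitive}}p_iB_{ij}(w_j-w_i).$$
The $i$th entry of $A^{l-1}a_v$ vanishes unless some path from $i$ with at most $l$ edges ends with a type-$v$ edge. This proves $d\ge d_0$.

For finite $d_0$, take $w=A^{d_0-1}a_v$. At an endpoint $i$ of a sensitive edge, $w_i$ is the sum of the products of the rates in $A$ along such paths with exactly $d_0$ edges. By minimality, each of these paths is a simple path of invisible edges followed by one visible edge. Its monomial therefore determines its starting point.

Hence, for some $v$ and some sensitive edge, $w_j-w_i$ is a nonzero polynomial in the rates of $A$. For almost every $A$, $p^\circ Bw$ is then a nonzero linear form in the sensitive entries of $B$. ∎

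### B. Proof of Lemma 1

Fano's inequality gives $C_N\le\liminf C_N(T)/T$. For the other direction, we use the following consequence of [15, Thms. 4.6.1 and 5.9.2]. On a channel with finite input and output alphabets and $s$ states, every rate below $\max_{P_X}\min_{s_0}I(X;Y\mid s_0)-\log s$ per use is achievable.

Choose a finitely supported input on $[0,T]$ and a finite quantization $\hat K$ of $K$ with $I(X;\hat K)\ge C_N(T)-1$. Let one channel use consist of zero input for a time $T_0$, followed by one of these waveforms. The channel state is $\mathbf Y$, so $s=k^N$.

Given $\epsilon$, (2) provides a $T_0$, independent of $T$, after which the law of $\mathbf Y$ dominates $(1-\epsilon)(p^\circ)^{\otimes N}$ from every initial state. This law is then a mixture of $(p^\circ)^{\otimes N}$ and one other law. Revealing which component occurred adds at most $\log2$ nats. Hence
$$C_N\ge\frac{(1-\epsilon)(C_N(T)-1)-\log2-N\log k}{T+T_0}.$$
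Let $T\to\infty$ and then $\epsilon\to0$. ∎

### C. Proof of Lemma 2

We have $P^x(t_j,t_{j+1})=\mathrm{Id}+\tau Q(\bar x_j)+O(\tau^2)$. Thus $e_j=p^X(t_j)-p^u(t_j)$ satisfies
$$e_{j+1}=e_jP^u(t_j,t_{j+1})+\zeta_j+r_j,$$
where $\zeta_j$ is a martingale difference of size $O(\tau)$, $r_j=O(\tau^2)$, and both have zero sum.

Iterate this relation. The matrices $P^u$ are deterministic, so the propagated martingale differences remain orthogonal in $L^2$. By (2), their sum has mean square $O(\tau)$, and the propagated remainders sum to $O(\tau)$. Between grid points, both laws move by $O(\tau)$. ∎

### D. Proof of Lemma 3

Concatenate independent inputs on two intervals. Given the first input, its effect on the second interval can be subtracted. By the chain rule, $\chi(\cdot,u)$ is therefore superadditive, and $\chi(L,u)/L\to\kappa_d(u)$. Mutual information is concave in the input law, so $\chi(L,\cdot)$ and $\kappa_d$ are concave.

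*Upper bound.* On $L^2[0,1]$, $d$-fold integration differs by a finite-rank operator from periodic $d$-fold integration. Its singular values thus satisfy $s_n\sim(\pi n)^{-d}$. On $[0,L]$ they are $L^ds_n$. Since $E\int(\xi-u)^2\le Lu(1-u)$,
$$I(\xi;G)\le\tfrac12\sum_n\log(1+L^{2d}s_n^2P_n)\qquad\text{for some }P_n\ge0\text{ with }\sum_nP_n\le Lu(1-u).$$

For $w>0$, we have $\log(1+zP)\le Pw^{-2d}+\psi(zw^{2d})$. Here $\psi(y)=\log y-1+1/y$ for $y>1$, and $\psi(y)=0$ otherwise. Divide by $L$ and pass to the limit of the Riemann sums:
$$\kappa_d(u)\le\frac{u(1-u)}{2w^{2d}}+\frac1{2\pi}\int_0^w\psi\big((w/y)^{2d}\big)\,dy=\frac{u(1-u)}{2w^{2d}}+\frac{2d^2w}{\pi(2d+1)}.$$
Minimizing over $w$ gives the upper bound in (11).

This bound gives continuity at $0$ and $1$, and concavity gives it in the interior. The concave functions $\chi(L,\cdot)/L$ converge locally uniformly in $(0,1)$, and they are uniformly small near the endpoints. They therefore converge uniformly. The statement for bounded $F$ follows, since both sides are small when $F$ is small.

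*Lower bound.* We use pulse amplitude modulation and an entropy bound, in the manner of [16]. Let $m=\min(u,1-u)>0$. Use independent levels, uniform on $[u-m,u+m]$, on $n$ slots of length $\Delta$. Finite quantizations with the same mean approach the resulting information. Then
$$I(\xi;G)\ge n\log(2m)+\tfrac12\log\det(\Delta^{2d+1}\mathsf G_n)-\tfrac n2\log(2\pi e),$$
where $\mathsf G_n$ is the Gram matrix in $L^2[0,n]$ of the functions $1_{[i,i+1]}^{(-d)}$, $0\le i<n$.

Taking $d$th differences in $i$ is a triangular change of basis with determinant one. It produces the shifts of the B-spline $1_{[0,1]}^{*(d+1)}$. The first $n-d$ shifts are supported in $[0,n]$. Their Gram matrix is Toeplitz, with symbol at least $(2\sin(y/2)/y)^{2d+2}$ on $[-\pi,\pi]$. Each of the last $d$ shifts has distance at least a fixed constant from the span of the others, because the B-splines that are nonzero on $[n-1,n]$ are linearly independent there.

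By Szegő's theorem, the normalized Toeplitz log-determinant tends to the mean of the logarithm of the symbol. Hence $\liminf n^{-1}\log\det\mathsf G_n\ge(2d+2)\log(e/\pi)$, and
$$\kappa_d(u)\ge\frac1{2\Delta}\log\left[\frac{2m^2}{\pi^2}\left(\frac{e\Delta}\pi\right)^{2d+1}\right].$$
Take $\Delta=\pi(2m^2/\pi^2)^{-\theta}$. ∎

### E. Proof of Lemma 4

Constants $c'$ may depend on $L$, $\eta$, $M$ and $|\mathcal V|$. The admissible signals form a compact set in the uniform norm. For a signal $\varsigma$ in this set, let $\Pi[\varsigma]$ be the Poisson law with intensities $\omega\beta_v+\sqrt\omega\,\varsigma_v$. For small $\delta$, these intensities exceed $\omega\eta/2$.

Let $U$ be a nearest point to $\sigma$ in a finite $\rho$-net. By (8) and (12),
$$0\le I(\Theta;K)-I(U;K)\le E\,D(P_{K|\Theta}\|\Pi[U])\le c'(\delta+\rho^2).$$
The Gaussian divergence formula similarly gives $0\le I(\Theta;G)-I(U;G)\le c'\rho^2$. Fix a small $\rho$.

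Next let $U'$ be a nearest point to $\sigma$ in a finite $\rho'$-net. Given $\Theta$, let $K'$ have law $\Pi[U']$, and let $G'$ be the Gaussian output for the signal $U'$. By Pinsker's inequality, the laws of $(U,K)$ and $(U,K')$ are within $c'(\delta+\rho'^2)^{1/2}$ in total variation. The same holds for $(U,G)$ and $(U,G')$.

When one variable takes values in a fixed finite set, mutual information is uniformly continuous in total variation. We may thus fix $\rho'$ so small that, for small $\delta$, it suffices to compare $I(U;K')$ with $I(U;G')$.

Consider any sequence of instances with $\delta\to0$. Pass to a subsequence on which the index set is fixed and both $\mu$ and the law of $(U,U')$ converge. For $\varsigma$ in the $\rho'$-net,
$$\log\frac{d\Pi[\varsigma]}{d\Pi[0]}=\sum_v\left[\int\log\Big(1+\frac{\varsigma_v}{\sqrt\omega\,\beta_v}\Big)dK'_v-\sqrt\omega\int\varsigma_v\,ds\right].$$

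Write $\langle\varsigma_1,\varsigma_2\rangle=\sum_v\mu_v^{-1}\int\varsigma_{1,v}\varsigma_{2,v}$. Under $\Pi[\varsigma']$, these log-likelihood ratios have means tending to $\langle\varsigma,\varsigma'\rangle-\frac12\langle\varsigma,\varsigma\rangle$ and covariances tending to $\langle\varsigma_1,\varsigma_2\rangle$. Their higher cumulants are $O(\omega^{-1/2})$. They therefore converge jointly in law to the log-likelihood ratios of the Gaussian channel.

The posterior entropy of $U$ is a bounded continuous function of these finitely many ratios and of the law of $(U,U')$. Hence $I(U;K')-I(U;G')\to0$. Since the sequence was arbitrary, the convergence is uniform. ∎

### F. Proof of Lemma 5

We use the Birman–Solomjak entropy bound [17] in the following form. For every integer $m\ge1$, a fixed ball of the Sobolev space $W^{d,1}[0,1]$ has an $L^2$-net of radius $m^{-d}$ with at most $e^{cm}$ elements. A closely related Hellinger entropy bound for multiply monotone functions is due to Gao and Wellner [18].

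Put $\Psi(t)=e^{qt}\lambda(t)+1/N$ on $[0,2]$, and write $p=p^x(t_0+t)$. By (7),
$$\Psi^{(l)}=e^{qt}\,p\,(A+q\,\mathrm{Id})^la_v\quad(1\le l<d),\qquad\Psi^{(d)}=e^{qt}\,p\,(Q(x)+q\,\mathrm{Id})(A+q\,\mathrm{Id})^{d-1}a_v.$$
All these derivatives are nonnegative and bounded by $c$.

Call a dyadic interval $[s,s+w)\subset[0,1)$ *good* if $\Psi(s+2w)\le2\Psi(s)$. Every dyadic interval of length at most $1/(cN)$ is good. The maximal good intervals therefore partition $[0,1)$. Give such an interval the label $(r,l)$ if $w=2^{-r}$ and $2^{-l-1}<\Psi(s)\le2^{-l}$. Then $r,|l|\le c\log N$.

At most five intervals share a label. Suppose that six did, with left endpoints $s_1<\dots<s_6$. The dyadic parent of the second starts at some $s_0\in[s_1,s_2]$ and is not good. Hence
$$\Psi(s_6)\ge\Psi(s_0+4w)>2\Psi(s_0)\ge2\Psi(s_1),$$
which contradicts the common label.

Retain the intervals that meet $\{\lambda\le2\eta\}$. For these, $2^{-l}\le c\eta$. On a retained interval, the function $H(z)=2^l\Psi(s+wz)$ maps $[0,2]$ into $[1/2,2]$, and its derivatives up to order $d$ are nonnegative. Taylor's formula at $1$, evaluated at $2$, gives $H^{(i)}(1)\le2\,i!$ for $i<d$. By monotonicity, the same bounds hold on $[0,1]$. Also $\int_0^1H^{(d)}\le H^{(d-1)}(1)$. Thus $H$ lies in a fixed ball of $W^{d,1}[0,1]$.

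Take $m=\lceil(N2^{-r-l})^\theta\rceil$, and approximate $H$ by a net element $\tilde H$, clipped to $[1/2,2]$. Set
$$\tilde\lambda(t)=e^{-qt}\,2^{-l}\tilde H\big((t-s)/w\big)$$
on this interval, and set $\tilde\lambda=1$ outside the retained intervals. Since $2^{-l}\ge1/N$,
$$N\int_s^{s+w}\frac{(\lambda-\tilde\lambda)^2}{\tilde\lambda}\le4N2^{-r-l}m^{-2d}+4w\le8m.$$

Summing the geometric series in $r$ and $l$ gives $\sum m\le c(N\eta)^\theta+c\log^2N$. This proves the error bound. There are at most $e^{c\log^3N}$ possible lists of retained intervals with their labels. For each list, there are at most $e^{c\sum m}$ choices of net elements. ∎
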